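# A Second-Moment Proof of Consistency for Heterogeneous Blockmodels with Few Mixed Membership Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liu and Chen (2020) gave a general consistency theorem for community detection under the mixed membership stochastic blockmodel for heterogeneous networks. It concerns Lipschitz criteria whose population version is maximized only by the true labels, in networks with at most $\sqrt n$ mixed nodes and edge density of larger order than $n^{-1/4}$. We give a short proof that uses no exponential inequality, no count of label assignments and no union bound over them. One application of the Cauchy–Schwarz inequality controls all assignments at once, and the variance of a sum finishes the estimate. The additivity assumption of the original theorem is not needed. We make two conventions explicit: the fitted assignment also has at most $\sqrt n$ mixed nodes, and the population condition holds at the limiting community proportions. Examples show that neither can be removed from our statement.

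**Keywords:** community detection, consistency, heterogeneous network, mixed membership model, quasi-random graph, stochastic blockmodel.

## 1 Introduction

A basic task in the analysis of network data is to sort the nodes into communities. Many procedures do so by maximizing a criterion computed from the numbers of edges within and between the proposed groups. Such a procedure is consistent if the fraction of wrong labels vanishes as the network grows.

The usual setting for this question is the stochastic blockmodel (Nowicki and Snijders, 2001). Bickel and Chen (2009) related the consistency of a criterion to the maximizers of its population version. Zhao et al. (2012) extended their theory to degree-corrected models; see also Bickel et al. (2015). For networks with several types of nodes, Sengupta and Chen (2015) studied spectral clustering and Zhang and Chen (2018) studied modularity. Huang et al. (2020) combined node types with the mixed memberships of Airoldi et al. (2008), so that a node may change community from one interaction to the next. Their Theorem 4.1 is the general consistency result for that model.

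The main work in results of this kind is to compare the criterion with its population version for exponentially many assignments simultaneously. The standard method, used by Zhao et al. (2012), applies Bernstein's inequality to one assignment, counts the assignments and takes a union bound. Guédon and Vershynin (2016, Lemma 4.1) express the uniform estimate as a cut norm bound, which they also prove by Bernstein's inequality and a union bound. The proof of Huang et al. (2020) is in a separate supplement that we have not seen, so our comparison is with these published arguments.

In this paper, we prove the theorem of Huang et al. (2020) without these tools. We assume a Lipschitz criterion, edge density $\rho_n\gg n^{-1/4}$, at most $\sqrt n$ mixed nodes in both the true and the fitted assignments, and a unique population maximizer at the limiting community proportions. Once the mixed nodes are set aside, the node pairs carrying a given pair of labels form a rectangle $A\times C$. For the centered adjacency matrix $W$,
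$$
\Big(\sum_{a\in A}\sum_{b\in C}W_{ab}\Big)^2\le n\sum_{b,c}\Big|\sum_a W_{ab}W_{ac}\Big|.
$$
The right side does not involve the rectangle, so there is nothing to enumerate. Its mean is $O(n^{7/2})$ by a variance computation. The uniform error is therefore of order $n^{-1/4}/\rho_n$ at most, which is exactly the quantity that Huang et al. (2020) assume tends to zero.

The ingredients are classical. The displayed inequality is the step from codegrees to discrepancy in the theory of quasi-random graphs (Thomason, 1987; Chung et al., 1989). Cai and Li (2015) suggested treating a few mixed nodes as outliers. The closing compactness argument is the usual one for M-estimators, as in Bickel and Chen (2009) and Zhao et al. (2012). Our contribution is the observation that these suffice over the whole density range of the theorem.

Section 2 describes the model, and Section 3 states the assumptions and results. Section 4 examines the assumptions through examples, and Section 5 is a discussion. Complete proofs appear in the Supplementary Material at the end of this paper.

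## 2 The mixed membership stochastic blockmodel

### 2.1 Label assignments

The $n$ nodes are divided into types $\mathcal X_1,\dots,\mathcal X_m$ of sizes $n_1,\dots,n_m$, and there are $K$ communities. Both $m$ and $K$ are fixed. We write $a,b,c$ for nodes, $i,j$ for types, and $k,l,u,v$ for communities.

An assignment $\boldsymbol e$ gives each ordered pair $(a,b)$ a pair of labels $e_{ab}=(k,l)$. Here $k$ is the community of $a$ and $l$ is the community of $b$ in that interaction. A node $a$ is *pure with label $k$* if, for every $b$, the first entry of $e_{ab}$ and the second entry of $e_{ba}$ equal $k$. A node that is not pure is *mixed*. An assignment is *admissible* if it has at most $\sqrt n$ mixed nodes. The set of mixed nodes may vary with the assignment.

### 2.2 Heterogeneous model

Let $\boldsymbol z$ be the true assignment and $Y$ the binary adjacency matrix. Given $\boldsymbol z$, the dyads $(Y_{ab},Y_{ba})$, $a<b$, are independent. For distinct $a\in\mathcal X_i$ and $b\in\mathcal X_j$ with $z_{ab}=(u,v)$,
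$$
P(Y_{ab}=1\mid\boldsymbol z)=B_{ij}(u,v)=\rho_nS^{[ij]}_{uv}.
$$
As in Bickel and Chen (2009), $\rho_n$ is the edge density and the array $S$ does not depend on $n$. This description covers both undirected networks, where $Y_{ab}=Y_{ba}$, and directed networks. Nothing is assumed about self-loops.

## 3 Theoretical properties

For an assignment $\boldsymbol e$, define the edge counts, pair frequencies and confusion array by
$$
O^{[ij]}_{kl}(\boldsymbol e)=\sum Y_{ab}\,I\{e_{ab}=(k,l)\},\qquad
f^{[ij]}_{kl}(\boldsymbol e)=\frac1{n^2}\sum I\{e_{ab}=(k,l)\},
$$
$$
R^{[ij]}_{kl,uv}(\boldsymbol e)=\frac1{n^2}\sum I\{e_{ab}=(k,l),\ z_{ab}=(u,v)\}.
$$
Each sum runs over $(a,b)\in\mathcal X_i\times\mathcal X_j$, and $i=j$ is allowed. The array $R(\boldsymbol e)$ lies in the compact simplex $\Delta$ of nonnegative arrays with total sum one. For $R\in\Delta$, let
$$
\operatorname{err}(R)=\sum_{i,j}\ \sum_{(k,l)\ne(u,v)}R^{[ij]}_{kl,uv}.
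$$
An estimator $\hat{\boldsymbol z}$ is *consistent* if the fraction of mislabeled pairs, $\operatorname{err}(R(\hat{\boldsymbol z}))$, tends to zero in probability. This is definition (4.1) of Huang et al. (2020).

We consider criteria
$$
Q(\boldsymbol e)=\Phi\big(O(\boldsymbol e)/\mu_n,\ f(\boldsymbol e)\big),\qquad \mu_n=n^2\rho_n,
$$
where $\Phi(M,f)$ is a fixed function of the full arrays, defined for entries $M\ge0$ and $0\le f\le1$. Two special cases are
$$
F\Big(\sum_{i,j}\frac{O^{[ij]}}{\mu_n},\ \sum_{i,j}f^{[ij]}\Big)
\qquad\text{and}\qquad
\sum_{i,j}F\Big(\frac{O^{[ij]}}{\mu_n},\ f^{[ij]}\Big).\tag{3.1}
$$
In both cases $\Phi$ is Lipschitz if $F$ is. Huang et al. (2020) use the first expression, and their Assumption 4.7 requires it to equal the second. We do not need this equality.

The population version of $Q$ is $G(R)=\Phi(H(R),h(R))$, where
$$
H^{[ij]}_{kl}(R)=\sum_{u,v}S^{[ij]}_{uv}R^{[ij]}_{kl,uv},\qquad
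h^{[ij]}_{kl}(R)=\sum_{u,v}R^{[ij]}_{kl,uv}.
$$
The *margin* of $R$ is the array $\bar R^{[ij]}_{uv}=\sum_{k,l}R^{[ij]}_{kl,uv}$. Every $R(\boldsymbol e)$ has the same margin $\hat\Pi=f(\boldsymbol z)$. The error-free array with margin $P$ is
$$
D(P)^{[ij]}_{kl,uv}=P^{[ij]}_{uv}\,I\{(k,l)=(u,v)\},
$$
so that $R(\boldsymbol z)=D(\hat\Pi)$. We say that $G$ *identifies the labels at $P$* if $D(P)$ is the unique maximizer of $G$ on $\{R\in\Delta:\bar R=P\}$.

The following assumptions correspond, in order, to Assumptions 4.1–4.6 of Huang et al. (2020).

**Assumption 3.1.** *Outside an exceptional set of at most $\sqrt n$ nodes, every node is pure under $\boldsymbol z$.*

**Assumption 3.2.** *Each type $i$ has a fixed probability vector $\boldsymbol\pi_i$. All nodes draw labels independently, those of type $i$ from $\boldsymbol\pi_i$. Every non-exceptional node has its draw as its true label.*

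**Assumption 3.3.** *For each $i$, $n_i/n$ converges to some $\zeta_i>0$.*

**Assumption 3.4.** *The density satisfies $n^{-1/4}/\rho_n\to0$.*

**Assumption 3.5.** *The function $\Phi$ is Lipschitz, with constant $L$ in the $\ell_1$ norm.*

**Assumption 3.6.** *The function $G$ identifies the labels at $\Pi$, where $\Pi^{[ij]}_{uv}=\zeta_i\zeta_j\pi_{iu}\pi_{jv}$.*

**Theorem 3.1.** *Under Assumptions 3.1–3.6, every admissible estimator $\hat{\boldsymbol z}$ with $Q(\hat{\boldsymbol z})\ge Q(\boldsymbol z)$ is consistent. In particular, every maximizer of $Q$ over the admissible assignments is consistent.*

This is Theorem 4.1 of Huang et al. (2020), with their Assumption 4.7 omitted and two points of interpretation made explicit.

First, they do not specify the domain of the maximization. We apply their bound on the number of mixed nodes to the candidates as well as to the truth. Without it the theorem is false (Section 4.1).

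Second, they write the uniqueness condition with the random margin $\hat\Pi$, which changes with $n$. We impose it at the limit $\Pi$, as in condition $(*)$ of Zhao et al. (2012), whom they cite for it. Uniqueness at the realized margins alone is insufficient for criteria of the second form in (3.1) (Section 4.2). It is sufficient when their Assumption 4.7 is read as additivity of the function $F$.

**Corollary 3.1.** *Let $Q$ be given by (3.1), where $F(x+y)=F(x)+F(y)$ throughout the domain of $F$. Then Theorem 3.1 remains true if Assumption 3.6 is replaced by the condition that, with probability tending to one, $G$ identifies the labels at $\hat\Pi$.*

The proof also allows a weaker uniqueness condition, which matters for undirected networks (Section 4.3). Let $\mathcal P\subset\Delta$ be the compact set of product arrays $R^{[ij]}_{kl,uv}=r_{iku}r_{jlv}$, where $r$ is a probability vector indexed by $(i,k,u)$. Define the error up to a permutation $\sigma$ of the communities by
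$$
\operatorname{err}^*(R)=\min_\sigma\sum_{i,j}\ \sum_{(k,l)\ne(\sigma u,\sigma v)}R^{[ij]}_{kl,uv}.
$$

**Corollary 3.2.** *Let Assumptions 3.1–3.5 hold. Suppose that $\operatorname{err}^*(R)=0$ whenever $R\in\mathcal P$, $\bar R=\Pi$ and $G(R)\ge G(D(\Pi))$. Then $\operatorname{err}^*(R(\hat{\boldsymbol z}))\to0$ in probability for every admissible estimator with $Q(\hat{\boldsymbol z})\ge Q(\boldsymbol z)$.*

All three results are proved in the Supplementary Material below. The proofs do not use the next section.

## 4 Examples

In these examples all the matrices $S^{[ij]}$ equal one matrix $S$. The linear function
$$
F(M,f)=\sum_{k,l}\big(2S_{kl}M_{kl}-S_{kl}^2f_{kl}\big)
$$
gives a least squares criterion. For this criterion the two expressions in (3.1) agree, and
$$
G(D(\bar R))-G(R)=\sum_{i,j,k,l,u,v}(S_{kl}-S_{uv})^2R^{[ij]}_{kl,uv}.\tag{4.1}
$$

For the first two examples, take $m=K=2$, $n_1=\lfloor n/2\rfloor+1$, $\rho_n=1/2$ and
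$$
S=\begin{pmatrix}1&1/2\\1/2&3/2\end{pmatrix},\qquad \boldsymbol\pi_1=\boldsymbol\pi_2=(1,0).
$$
Every true label is 1, the edges are fair coin tosses, and we exclude self-loops.

### 4.1 Unrestricted maximization

By (4.1), the least squares criterion identifies the labels at both $\hat\Pi$ and $\Pi$. A pair labeled $(k,l)$ contributes $n^{-2}(4S_{kl}Y_{ab}-S_{kl}^2)$ to $Q$. This is largest at $S_{kl}=3/2$ for an edge and at $S_{kl}=1/2$ for a non-edge. A maximizer over all assignments therefore mislabels every pair of distinct nodes.

### 4.2 Uniqueness at the realized margins only

Write $s(M)$ for the sum of the entries of $M$. Use the second form in (3.1) with the Lipschitz function
$$
F(M,f)=|s(f)-1/4|^3f_{11}+\min\{1,|s(M)-s(f)|\}\,f_{22}.
$$
Put $w_{ij}=|n_in_j/n^2-1/4|^3$, which is positive and $O(n^{-3})$. If $\bar R=\hat\Pi$, then $H(R)=h(R)$, and so $G(R)=\sum_{i,j}w_{ij}R^{[ij]}_{11,11}$. Hence $G$ identifies the labels at $\hat\Pi$ for every $n$.

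Let $E_{ij}$ be the sum of $Y$ over $\mathcal X_i\times\mathcal X_j$, and put $t_{ij}=|2E_{ij}-n_in_j|/n^2$. Then
$$
Q(\boldsymbol e)=\sum_{i,j}\big(w_{ij}f^{[ij]}_{11}(\boldsymbol e)+t_{ij}f^{[ij]}_{22}(\boldsymbol e)\big).
$$
The largest point probability of a Binomial$(N,1/2)$ variable tends to zero as $N\to\infty$. Thus, with probability tending to one, $t_{ij}\ge n^{-2}>w_{ij}$ for all $i,j$. On that event the admissible maximizer puts every node in community 2.

### 4.3 Undirected networks

Suppose that $S$ is symmetric and $\pi_{iu}\pi_{iv}>0$ for some $i$ and $u\ne v$. Exchanging the fitted labels $(u,v)$ and $(v,u)$ in block $[ii]$ of $D(\Pi)$ changes neither $H$ nor $h$. Uniqueness over all arrays with the given margin then fails for every criterion.

Corollary 3.2 avoids this obstruction. For example, let $S$ have one value on the diagonal and a different value off it, and use least squares. If $R\in\mathcal P$ has margin $\Pi$ and $G(R)\ge G(D(\Pi))$, then (4.1) shows that $k=l$ is equivalent to $u=v$ whenever $r_{iku}r_{jlv}>0$. On the support of $r$, the fitted label is therefore an injective function of the true label. Hence $\operatorname{err}^*(R)=0$, and the corollary applies.

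## 5 Discussion

Under the assumptions of Section 3, consistency follows from second moments and compactness. The proof never involves more than four dyads at a time, so the results hold even if the dyads are only four-wise independent given $\boldsymbol z$. The bound $\sqrt n$ on the numbers of exceptional and mixed nodes can also be raised to $n^{3/4}$, since such nodes meet at most $2n^{7/4}$ ordered pairs and (S.2) below is unchanged.

Exponential inequalities remain useful for sparser networks. With single memberships, Zhao et al. (2012) obtain weak consistency whenever $n\rho_n\to\infty$. That range is beyond both our argument and the theorem of Huang et al. (2020). We have also not revisited their corollaries on the maximum likelihood estimator and the posterior mode, which require a separate study of those criteria.

## Supplementary Material

### Proof of Theorem 3.1

*Step 1: All rectangles at once.* Condition on $\boldsymbol z$. For $a\in\mathcal X_i$ and $b\in\mathcal X_j$, put $W_{ab}=Y_{ab}-B_{ij}(z_{ab})$, so that $|W_{ab}|\le1$. For any node sets $A$ and $C$, the Cauchy–Schwarz inequality gives
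$$
\Big(\sum_{a\in A}\sum_{b\in C}W_{ab}\Big)^2
\le n\sum_a\Big(\sum_{b\in C}W_{ab}\Big)^2
\le n\sum_{b,c}\Big|\sum_aW_{ab}W_{ac}\Big|=:T^2,\tag{S.1}
$$
where unrestricted sums run over all nodes and $T\ge0$.

For $b\ne c$, the products $W_{ab}W_{ac}$ with $a\notin\{b,c\}$ involve distinct dyads. They are therefore centered and uncorrelated, and their sum has variance at most $n$. Adding the two remaining terms gives $E|\sum_aW_{ab}W_{ac}|\le\sqrt n+2$. For $b=c$, the inner sum is at most $n$. Hence
$$
ET^2\le n\big(n^2(\sqrt n+2)+n^2\big)\le4n^{7/2},\qquad\text{so}\qquad ET\le2n^{7/4}.
$$

*Step 2: From rectangles to the criterion.* Let $\boldsymbol e$ be admissible. By definition, $f(\boldsymbol e)=h(R(\boldsymbol e))$ and
$$
O^{[ij]}_{kl}(\boldsymbol e)-\mu_nH^{[ij]}_{kl}(R(\boldsymbol e))
=\sum_{a\in\mathcal X_i}\sum_{b\in\mathcal X_j}W_{ab}\,I\{e_{ab}=(k,l)\}.
$$
At most $2n^{3/2}$ pairs contain a node that is mixed under $\boldsymbol e$. The other pairs selected by the indicator form a rectangle $A\times C$, where $A$ consists of the pure nodes of type $i$ with label $k$, and $C$ of the pure nodes of type $j$ with label $l$. By (S.1), the sum is at most $T+2n^{3/2}$ in absolute value. Assumption 3.5 now gives, for all admissible $\boldsymbol e$ simultaneously,
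$$
|Q(\boldsymbol e)-G(R(\boldsymbol e))|\le\eta_n:=Lm^2K^2\,\frac{T+2n^{3/2}}{n^2\rho_n},
\qquad E\eta_n\le4Lm^2K^2\,\frac{n^{-1/4}}{\rho_n}.\tag{S.2}
$$
By Assumption 3.4 and Markov's inequality, $\eta_n\to0$ in probability. This holds unconditionally, because the bound on the mean does not depend on $\boldsymbol z$.

*Step 3: Compactness.* Let $N_{iu}$ be the number of nodes of type $i$ that draw label $u$. By Assumptions 3.1–3.3 and the law of large numbers,
$$
\big|\hat\Pi^{[ij]}_{uv}-N_{iu}N_{jv}/n^2\big|\le2n^{-1/2},\qquad N_{iu}/n\to\zeta_i\pi_{iu}\ \text{ in probability}.
$$
Thus $\hat\Pi\to\Pi$ in probability.

With $x_+=\max(x,0)$, define the continuous function
$$
\psi(R)=\|\bar R-\Pi\|_1+\big(G(D(\bar R))-G(R)\big)_+,\qquad R\in\Delta.
$$
By Assumption 3.6, it vanishes only at $D(\Pi)$. For each $\epsilon>0$, it is therefore at least some $\delta>0$ on the compact set $\{R\in\Delta:\operatorname{err}(R)\ge\epsilon\}$.

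Both $\boldsymbol z$ and $\hat{\boldsymbol z}$ are admissible, and $Q(\hat{\boldsymbol z})\ge Q(\boldsymbol z)$. Applying (S.2) to each gives $G(D(\hat\Pi))-G(R(\hat{\boldsymbol z}))\le2\eta_n$. Since $R(\hat{\boldsymbol z})$ has margin $\hat\Pi$,
$$
P\big(\operatorname{err}(R(\hat{\boldsymbol z}))\ge\epsilon\big)
\le P\big(\psi(R(\hat{\boldsymbol z}))\ge\delta\big)
\le P\big(\|\hat\Pi-\Pi\|_1+2\eta_n\ge\delta\big)\to0.\qquad\square
$$

### Proof of Corollary 3.1

A continuous additive function is linear, so $G(R)=\sum g^{[ij]}_{kl,uv}R^{[ij]}_{kl,uv}$ with fixed coefficients $g$. Such a function identifies the labels at $P$ exactly when
$$
g^{[ij]}_{uv,uv}>g^{[ij]}_{kl,uv}\quad\text{whenever }P^{[ij]}_{uv}>0\text{ and }(k,l)\ne(u,v).
$$
Since $\hat\Pi\to\Pi$ in probability, the support of $\hat\Pi$ contains that of $\Pi$ with probability tending to one. The displayed inequalities are not random, so they hold for $P=\Pi$. This is Assumption 3.6. $\square$

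### Proof of Corollary 3.2

In each of $\hat{\boldsymbol z}$ and $\boldsymbol z$, make every mixed node pure with label 1. At most $4n^{3/2}$ ordered pairs are affected. The resulting confusion array belongs to $\mathcal P$, with $r_{iku}$ equal to the fraction of nodes having type $i$, fitted label $k$ and true label $u$. Thus the $\ell_1$ distance from $R(\hat{\boldsymbol z})$ to $\mathcal P$ is at most $8n^{-1/2}$.

The function $\psi^*(R)=\psi(R)+\operatorname{dist}(R,\mathcal P)$ is continuous, and the estimates in Step 3 show that $\psi^*(R(\hat{\boldsymbol z}))\to0$ in probability. By hypothesis, $\psi^*$ has no zero on the compact set $\{R\in\Delta:\operatorname{err}^*(R)\ge\epsilon\}$. It is therefore bounded away from zero there, and the result follows. $\square$

## References

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. (2008). "Mixed membership stochastic blockmodels." *Journal of Machine Learning Research*, 9: 1981–2014.

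Bickel, P. J. and Chen, A. (2009). "A nonparametric view of network models and Newman–Girvan and other modularities." *Proceedings of the National Academy of Sciences*, 106: 21068–21073.

Bickel, P. J., Chen, A., Zhao, Y., Levina, E., and Zhu, J. (2015). "Correction to the proof of consistency of community detection." *The Annals of Statistics*, 43(1): 462–466.

Cai, T. T. and Li, X. (2015). "Robust and computationally feasible community detection in the presence of arbitrary outlier nodes." *The Annals of Statistics*, 43(3): 1027–1059.

Chung, F. R. K., Graham, R. L., and Wilson, R. M. (1989). "Quasi-random graphs." *Combinatorica*, 9(4): 345–362.

Guédon, O. and Vershynin, R. (2016). "Community detection in sparse networks via Grothendieck's inequality." *Probability Theory and Related Fields*, 165: 1025–1049.

Huang, W., Liu, Y., and Chen, Y. (2020). "Mixed membership stochastic blockmodels for heterogeneous networks." *Bayesian Analysis*, 15(3): 711–736.

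Nowicki, K. and Snijders, T. A. B. (2001). "Estimation and prediction for stochastic blockstructures." *Journal of the American Statistical Association*, 96(455): 1077–1087.

Sengupta, S. and Chen, Y. (2015). "Spectral clustering in heterogeneous networks." *Statistica Sinica*, 25(3): 1081–1106.

Thomason, A. (1987). "Pseudo-random graphs." *Annals of Discrete Mathematics*, 33: 307–331.

Zhang, J. and Chen, Y. (2018). "Modularity based community detection in heterogeneous networks." arXiv:1803.07961.

Zhao, Y., Levina, E., and Zhu, J. (2012). "Consistency of community detection in networks under degree-corrected stochastic block models." *The Annals of Statistics*, 40(4): 2266–2292.
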